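# On the Hardness of Selecting Relaxation Parameters for Greedy Randomized Kaczmarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Liu studied the relaxed greedy randomized Kaczmarz method and its interlaced version for factorized linear systems. They tuned the relaxation parameters by experiment and asked for effective, possibly adaptive, selection criteria. We prove worst-case lower bounds for such criteria, for rational data, exact arithmetic and zero initial guess. Given $m$ equations and a tolerance, it is NP-hard to distinguish the case where some constant parameter needs $O(m^2)$ steps from the case where every parameter sequence in $[0,2]$ needs more than $2^m$ steps. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time adaptive criterion is polynomially competitive with the best constant from a fixed closed interval in $(0,2)\setminus\{1\}$. If the values of the criterion are bounded away from $2$, it loses a factor $\kappa^{2-\rho}$ for every $\rho>0$, where $\kappa$ is the scaled condition number of the row-normalized matrix. The exponent $2$ is sharp, since the unrelaxed method loses only $O(\kappa^2)$. The lower bounds for criteria extend to the interlaced method when the tolerance is required of two consecutive iterates.

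2020 *Mathematics Subject Classification.* 65F10, 65F20, 68Q17.

*Key words and phrases.* greedy randomized Kaczmarz, adaptive relaxation, factorized linear systems, lower bound, NP-hardness.

## 1. Introduction

This paper concerns row-action methods for a consistent linear system

$$X\beta=y\quad\text{with } X\in\mathbb R^{m\times n}, \tag{1.1}$$

and for its factorized form

$$UV\beta=y. \tag{1.2}$$

Ma, Needell and Ramdas [9] solve (1.2) by alternating randomized Kaczmarz (RK) steps on $Ux=y$ and $Vb=x$. Liu and Liu [8] replaced these by relaxed steps of the greedy randomized Kaczmarz (GRK) method of Bai and Wu [1]. The resulting methods are called GRK($\omega$) for (1.1) and GRK($\omega$)-GRK($\alpha$) for (1.2).

### 1.1. Motivation and contribution

The convergence bounds in [8] are best at $\omega=\alpha=1$, yet over-relaxation roughly halves many of the iteration counts reported there. The parameters were found by minimizing the count experimentally for each instance. The paper ends by asking for better selection criteria, and for adaptive ones in particular.

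For other row orders there are positive results. Young's theory [15] gives the optimal parameter of successive over-relaxation (SOR) for consistently ordered positive definite matrices. Under further assumptions, Khodak, Chow, Balcan and Talwalkar [7] learn SOR parameters that compete with the best fixed one over a sequence of systems. For RK on Gaussian matrices, Strohmer and Vershynin [13] report a good empirical choice. The analyses of greedy selection in [1, 4, 8, 11, 14] give upper bounds on the error, but do not compare a parameter rule with the best parameter for the instance.

We determine how well an efficient criterion can do in this comparison. Fix a closed interval $J\subset(0,2)\setminus\{1\}$, for example $[1.4,1.9]$, and let $\mathrm{IT}_J$ be the iteration count of the best constant in $J$. For rational data and zero initial guess we prove the following.

* It is NP-hard to distinguish $\mathrm{IT}_J=O(m^2)$ from the case where all sequences $\omega_t\in[0,2]$ need more than $2^m$ steps (Theorem 4.1).
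* Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time adaptive criterion has an iteration count polynomial in $\mathrm{IT}_J$ and the input length (Theorem 4.2(a)).
* Under the same assumption, a polynomial-time criterion with values bounded away from $2$ needs more than $\kappa^{2-\rho}\,\mathrm{IT}_J$ steps on some instances, for every $\rho>0$ (Theorem 4.2(b)). The choice $\omega=1$ never needs more than $O(\kappa^2)\,\mathrm{IT}_J$ steps (Proposition 2.2).

A criterion may read all the data, solve the system directly and make polynomially many pilot runs. In Theorem 4.2, both $\kappa$ and the reciprocal tolerance are polynomial in $m$. Theorem 4.3 is the counterpart for (1.2). Our instances have specially chosen right-hand sides and one exponentially long row, whose length does not enter $\kappa$. The long row is unnecessary for Motzkin's rule [10], which selects a farthest hyperplane.

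The idea of making an algorithm solve a hard problem along its trajectory appears in work of Disser and Skutella [3] on the simplex method and of Chatziafratis, Roughgarden and Wang [2] on online gradient descent. Gupta and Roughgarden [5] used tiny intervals of good parameters to obstruct online tuning of greedy heuristics. The closest hardness result we know is due to Sharma [12], who proves that choosing one learning rate for a sample of piecewise defined objectives is NP-hard, by encoding a word in the learning rate. Here the instance is a single linear system, the lower bound covers all adaptive parameter sequences, and the exponent of the loss is sharp for criteria bounded away from $2$.

### 1.2. Notations

We write $X^{(i)}$ for row $i$ of $X$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\min}$ for the least nonzero singular value. Matrices have no zero rows. If $\bar X$ is $X$ with its rows scaled to unit length, then

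$$\kappa=\kappa(X)=\|\bar X\|_F/\sigma_{\min}(\bar X).$$

The least-norm solution of (1.1) is $\beta_*$, and $e_t=\beta_*-\beta_t$ is the error. We identify a row $R$ with a linear form. Its normalized residual at an error $e$ is $r(R)=R(e)/\|R\|$, and $M=\max_R|r(R)|$.

Throughout, $J\subset(0,2)\setminus\{1\}$ is a fixed closed interval with distinct rational endpoints. We fix a rational $\delta>0$ with

$$\delta\le|1-\omega|\le1-\delta\quad\text{for all }\omega\in J. \tag{1.3}$$

Constants in $O(\cdot)$ depend only on $J$, and in Section 4 also on the fixed parameters of the theorems.

### 1.3. Paper outline

Section 2 recalls the method and defines selection criteria. Section 3 builds a linear system from a Boolean formula and analyzes all runs on it. Section 4 derives the lower bounds for (1.1) and (1.2), and Section 5 concludes.

## 2. The relaxed GRK method and selection criteria

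### 2.1. The GRK($\omega$) method

We allow the parameter of [8, Method 3.1] to vary.

**Method 2.1** The GRK Method with Variable Relaxation

**Input:** $X$, $y$ and $\beta_0=0$. For $t=0,1,2,\ldots$:

1. Compute $\mu=\|y-X\beta_t\|/\|X\|_F$ and $\mathcal U_t=\{i: r(X^{(i)})^2\ge (M^2+\mu^2)/2\}$.
2. Draw $i_t\in\mathcal U_t$ with probability proportional to $|y^{(i_t)}-X^{(i_t)}\beta_t|^2$.
3. Choose $\omega_t\in[0,2]$.
4. Set $\beta_{t+1}=\beta_t+\omega_t\dfrac{y^{(i_t)}-X^{(i_t)}\beta_t}{\|X^{(i_t)}\|^2}(X^{(i_t)})^T$.

A *run* is any sequence obtained in this way with arbitrary choices $i_t\in\mathcal U_t$. It stays constant if it reaches $\beta_*$. Since $\mu\le M$, Motzkin's rule also produces runs. With $r_t=r(X^{(i_t)})$, every run satisfies

$$\lambda_t:=\|e_{t+1}-e_t\|=\omega_t|r_t|,\qquad \|e_{t+1}\|^2=\|e_t\|^2-\omega_t(2-\omega_t)r_t^2. \tag{2.1}$$

The known bound for a constant parameter was proved in expectation in [8, Theorem 3.1] and for every run in [14, Remarks 3.3 and 3.5]. We quote it for comparison only.

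**Theorem 2.1.** *If (1.1) is consistent and $\omega_t=\omega\in(0,2)$, then*

$$\|e_t\|^2\le\left(1-\omega(2-\omega)\frac{\sigma_{\min}^2(X)}{\|X\|_F^2}\right)^t\|e_0\|^2.$$

### 2.2. Selection criteria

An *instance* $\mathcal I=(X,y,\eta)$ is a consistent rational system with a rational tolerance $\eta>0$. Its bit length is $|\mathcal I|$. The iteration count $\mathrm{IT}$ of a run is the first $t$ with $\|e_t\|\le\eta$. We put

$$\mathrm{IT}_J=\min_{\omega\in J}\ \max\{\mathrm{IT}:\text{runs with }\omega_t=\omega\text{ for all }t\}.$$

Taking the maximum over runs, instead of a mean, only strengthens the lower bounds.

A *polynomial-time criterion* is a possibly randomized algorithm that carries out Step 3. It has access to $\mathcal I$ and the whole history, including $i_t$, and returns a rational $\omega_t$ in time polynomial in $|\mathcal I|+t$. The simplest criterion has the following guarantee.

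**Proposition 2.2.** *Every run with $\omega_t=1$ for all $t$ has $\mathrm{IT}\le\lceil4\kappa^2\ln(1/\delta)\rceil\,\mathrm{IT}_J$.*

*Proof.* The error lies in the row space, so $r_t^2\ge M^2/2\ge\|e_t\|^2/(2\kappa^2)$. By (2.1), the unrelaxed method has $\|e_t\|\le\exp(-t/(4\kappa^2))\|e_0\|$. For a constant $\omega\in J$, (2.1) gives $\|e_t\|\ge\delta^t\|e_0\|$. Hence $\eta\ge\delta^{\mathrm{IT}_J}\|e_0\|$, and the claim follows. □

*Remark* 2.3. For the cyclic Kaczmarz method with constant $\omega$, the quantity $\|e_t\|^2$ is a polynomial in $\omega$ of degree at most $2t$. The same holds for $\mathbb E\|e_t\|^2$ in RK. Real root isolation therefore decides, in time polynomial in $|\mathcal I|+t$, whether some $\omega\in J$ brings this quantity down to $\eta^2$. The hardness below comes from greedy selection.

## 3. A hard linear system for the relaxed GRK method

Let $\Phi$ be a 3-CNF formula with $N\ge1$ variables and $p$ clauses. We say that a vector $\beta$ *satisfies* $\Phi$ if $\Phi$ holds when variable $j$ is set to true exactly if $\beta^{(j)}>0$, for $j\le N$.

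**Theorem 3.1.** *There is an integer $C_J$ with the following property. Given $\Phi$ and integers $K\ge C_J(N+p)$ and $D\ge K^{16}$, one can construct, in time polynomial in $N+p+\log D$, a consistent rational system (1.1) of full column rank with*

$$m=2N+p+9,\qquad n=2N+7,\qquad \|\beta_*\|^2\le K,\qquad \kappa\le KD,$$

*for which the following statements hold.*

(i) *If $\Phi$ is satisfiable, then $J$ contains an interval of positive length such that every run with a constant parameter from it satisfies*

$$\|e_t\|^2\le\left(1-\frac{\delta}{36n}\right)^t\|\beta_*\|^2\quad\text{for all }t.$$

(ii) *For every run with parameters in $[0,2]$ and every $t\le K$, either one of $\beta_0,\ldots,\beta_t$ satisfies $\Phi$, or $\|e_t\|\ge (K^3D)^{-1}$.*

(iii) *For every run with parameters in $[0,2-1/K]$ and every $t$, either one of $\beta_0,\ldots,\beta_t$ satisfies $\Phi$, or*

$$\|e_t\|^2\ge\frac{1}{2(K^3D)^2}\left(1-\frac{K^2}{D^2}\right)^t.$$

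### 3.1. Construction of the system

Write $\{1/\omega:\omega\in J\}=[\xi_0-\Delta/2,\xi_0+\Delta/2]$, and put

$$\varepsilon=\frac1K,\quad \theta=\varepsilon^7,\quad \tau=\varepsilon^{11},\quad B=\frac{\tau^2}{2},\quad \sigma=\frac{2D}{D^2-1},\quad \zeta=2^{-N}\varepsilon^{30},\quad \nu=\zeta^{N+3}.$$

The implied constants below do not depend on $C_J$. We take $C_J$ large, so that $m,n\le K$ and $\varepsilon$ is as small as needed in terms of $J$. In particular, $2/D\le\sigma\le3/D\le\varepsilon^{15}$.

The coordinates of an error vector are named

$$e=(q,h,f,\psi,s),\qquad q=(v_1',\ldots,v_N',v_1,\ldots,v_N,u_0,u_1,u_2),$$

and $w=(q,h,f,\psi)$. Literals are pairs $\ell=(j,\pm)$, and $\bar\ell$ is the negation of $\ell$. Define the linear forms

$$c=\psi/\theta,\qquad d=c-u_1,\qquad u_{(j,\pm)}=\tfrac45v_j\pm\tfrac35v_j'.$$

The forms $u_\ell$ and $u_{\bar\ell}$ have unit length and inner product $\gamma=7/25$. Define linear forms $z_\ell$ by the equations

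$$c-u_\ell=z_\ell+\gamma z_{\bar\ell}\quad\text{for all literals }\ell. \tag{3.1}$$

Subtracting $a$ times the vector $u_\ell$ from $e$ raises $z_\ell$ by $a$ and leaves $z_{\bar\ell}$ unchanged. Finally, let

$$Q_j=2u_2-\xi_0(2u_2-u_0)+\frac{5\Delta}{3}\sum_{i<j}2^{-i-1}v_i'.$$

The rows of $X$ are the following forms.

* *Logic rows:* $u_0$, $u_1$, $u_2$, and the row $u_{(j,\pm)}\pm\zeta^{j+1}Q_j$ of each literal $(j,\pm)$.
* *Coordinate rows:* $f$ and $\psi$.
* *Guard rows:*
$$G_0=h-Bc,\qquad G_\pm=h\pm\tau f+Bc+\varepsilon^2B\left(d-\frac{\delta c}{2}\right).$$
* *Trap rows:* $W=(K/\nu)(h+\sigma s)$ and, for each clause $C$,
$$W_C=h+\sigma s+\varepsilon B\left(\frac d2-\frac{\delta c}{8}-\sum_{\ell\in C}z_\ell\right).$$

Set $y=X\beta_*$, where $\beta_*=e_0$ has the coordinates

$$v_j'=0,\quad v_j=\tfrac54,\quad u_0=1+\zeta,\quad u_1=1+\zeta^{N+2},\quad u_2=\tfrac12,$$

$$h=\frac{D^2+1}{D^2-1}=\sqrt{1+\sigma^2},\quad f=0,\quad \psi=\theta,\quad s=0.$$

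Initially $c=u_\ell=r(W)=1$ and $z_\ell=0$.

The rows play the following roles. The coordinate $s$ starts without error, and an error put into it is removed very slowly. The coordinate $h$ must be reduced by guard rows or trap rows, and trap rows disturb $s$. While $h$ is near $1$, a guard row is eligible only if the logic rows have recorded a satisfying assignment. The row $G_0$ prevents an adaptive criterion from undoing a trap step. With a suitable constant parameter, the logic rows record the binary digits of the position of $1/\omega$ in its interval.

### 3.2. Analysis of the runs

The proof of Theorem 3.1 rests on three lemmas. We drop the time index when it is clear.

**Lemma 3.2.** *Every run has the following properties.*

(a) *The selected residual satisfies*

$$2|r_t|\ge M+|r(W)|-\nu M. \tag{3.2}$$

*In particular, $|r_t|\ge M/3$ and $|r_t|\ge|r(W)|-\nu M$.*

(b) *Every coordinate of $w$ has modulus at most $2M$, and $\sigma|s|\le4M$. These bounds hold for all vectors $e$. Along a run they give $\|w\|^2\le36nr_t^2$.*

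(c) *A logic step changes only $q$. A guard or trap step changes $(q,c)$ by $O(\varepsilon^8\lambda_t)$. A trap step changes $s$ by $\sigma$ times the change in $h$, and other steps leave $s$ fixed.*

(d) *Suppose that $f=0$, that $h$ and $c$ are $1+O(\varepsilon^3)$, that $\sigma s=O(\varepsilon^{27})$, and that all coordinates of $q$ are $O(1)$. Then all guard and trap residuals are positive, and*

$$\begin{aligned}
r(G_0)-r(W)&=-B\,(1+O(\varepsilon)),\\
r(G_\pm)-r(W)&=\varepsilon^2B\,\big(d-\delta/2+O(\varepsilon)\big),\\
r(W_C)-r(W)&=\varepsilon B\,\Big(d/2-\delta/8-\sum_{\ell\in C}z_\ell+O(\varepsilon)\Big).
\end{aligned}\tag{3.3}$$

*Proof.* Since $B/\theta=\varepsilon^{15}/2$ and $\sigma\le\varepsilon^{15}$,

$$\|G_\pm\|^2=1+2B+O(\varepsilon^{30}),\qquad \|G_0\|^2=1+O(\varepsilon^{30}),\qquad\|W_C\|^2=1+O(\varepsilon^{30}). \tag{3.4}$$

(a) Every row except $W$ has squared length at most $2$. Thus $\|W\|^2\ge(1-\nu)\|X\|_F^2$, and $\mu\ge(1-\nu)|r(W)|\ge|r(W)|-\nu M$. Membership in $\mathcal U_t$ implies $2|r_t|\ge M+\mu$.

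(b) The moduli of the coefficients of $Q_j$ have sum $O(1)$. Hence each of $u_0,u_1,u_2,u_\ell$ has modulus at most $(1+O(\zeta))M+O(\zeta)\|q\|_\infty$. Also $\|q\|_\infty$ is at most $5/3$ times the largest of these moduli, so $\|q\|_\infty\le2M$. The coordinate rows give $|f|,|\psi|\le M$. Then $G_0$ gives $|h|\le2M$, and $W$ gives $\sigma|s|\le4M$.

(c) This follows from the coefficients of the rows and $B/\theta^2=\varepsilon^8/2$.

(d) We have $r(W)=h+O(\varepsilon^5B)$. By (3.4),

$$r(G_\pm)=h+B(c-h)+\varepsilon^2B(d-\delta c/2)+O(\varepsilon^5B),$$

and $c-h=O(\varepsilon^3)$. For $G_0$ and $W_C$, normalization changes the value of the form by only $O(\varepsilon^{30})$. This gives (3.3). □

**Lemma 3.3.** *Let $\chi\in\{+1,-1\}^N$ be a satisfying assignment, with $+1$ meaning true, and put $\xi_j=\xi_0+\Delta\sum_{i\le j}\chi_i2^{-i-1}$. If*

$$|1/\omega-\xi_N|\le\Delta2^{-N-2}, \tag{3.5}$$

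*then $\omega\in J$, and no run with constant parameter $\omega$ ever selects a trap row.*

*Proof.* Summing geometric series shows that $\omega\in J$ and

$$\chi_j(1/\omega-\xi_{j-1})\ge\Delta2^{-N-2}\quad\text{for }1\le j\le N. \tag{3.6}$$

*Step 1: the first $N+3$ rows.* We show that the run selects $u_0$, then the rows of $(1,\chi_1),\ldots,(N,\chi_N)$, then $u_1$, and then one of $G_\pm$.

Call $|r(R)|-1$ the *excess* of the row $R$. Along the stated sequence of logic steps, $h,f,\psi,s$ are unchanged, $r(W)=1$ and $M\le2$. By (3.2), the selected row has excess at least half the largest excess, minus $\nu$. Until $u_1$ is selected, we have $d=-\zeta^{N+2}$ and, by the values computed below, $z_\ell\ge-O(\zeta)$. So (3.3) shows that no guard or trap row has positive excess. Neither do $f$, $\psi$ and $u_2$.

Initially $u_0$ has excess $\zeta$, and every other row has excess at most $O(\zeta^2)$. Hence $u_0$ is selected.

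Suppose that the rows of $(i,\chi_i)$ for $i<j$ have then been selected in order. The step for variable $i$ subtracted $\omega u_{(i,\chi_i)}$ from $e$, up to an error $O(\zeta^{i+1})$. Up to $O(\zeta)$, we therefore have

$$u_0=1-\omega,\quad u_2=\tfrac12,\quad v_i'=-\tfrac35\chi_i\omega,\quad z_{(i,\chi_i)}=\omega,\quad z_{(i,-\chi_i)}=0\qquad(i<j).$$

The row $u_0$ and the literal rows with $i<j$ have residuals $1-\omega+O(\zeta)$ or $1-\gamma\omega+O(\zeta)$, so their excesses are negative. The coordinates $u_1$ and $v_i,v_i'$ for $i\ge j$ are untouched. Thus the rows of $(i,\pm)$ with $i\ge j$ have excess $\pm\zeta^{i+1}Q_i+O(\zeta^{2i+2})$, where $Q_i=O(1)$. For $j\le N$ we also have

$$Q_j=\omega(1/\omega-\xi_{j-1})+O(\zeta).$$

By (3.6) and $2^{-N}=K^{30}\zeta$, the row of $(j,\chi_j)$ has excess at least $K\zeta^{j+2}$. Every other row has excess at most $O(\zeta^{j+2})$. Hence the row of $(j,\chi_j)$ is selected.

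After all $N$ variables, only $u_1$ has positive excess. This excess is $\zeta^{N+2}>2\nu$, so $u_1$ is selected. Now $d=\omega+O(\zeta)$, and every clause has $\sum_{\ell\in C}z_\ell\ge\omega-O(\zeta)$. By (3.3) and $\omega\ge\delta$, only $G_\pm$ have positive excess, and it is at least $\delta\varepsilon^2B/4$. One of them is selected. Afterwards $h=1-\omega+O(B)$ and $c=1+O(\varepsilon^8)$, so

$$s=0,\qquad |h|\le(1-\delta/2)|c|. \tag{3.7}$$

*Step 2: condition (3.7) persists and excludes trap rows.* Logic steps and steps on $f$ do not affect (3.7). If $\psi$ is selected, then $\theta|c|\ge M/3\ge|h|/6$. By (1.3), the new value of $|c|$ is at least $\delta|h|/(6\theta)\ge2|h|$, so (3.7) persists.

Suppose that a guard or trap row is selected. Since $s=0$, its residual is $h+O(\tau M)$. Lemma 3.2(a) then gives $M\le4|h|\le4|c|$. Consequently $d$ and all $z_\ell$ are $O(|c|)$, and every trap row $R$ has

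$$|r(R)|=|h|+O(\varepsilon B|c|). \tag{3.8}$$

If $hc>0$, consider a row $G_\pm$ for which $\pm fh\ge0$. If $hc<0$, consider $G_0$. In both cases (3.4) and (3.7) yield

$$M\ge\big(|h|+B|c|-O(\varepsilon^2B|c|)\big)\big(1-B-O(\varepsilon^{30})\big)\ge|h|+\tfrac14\delta B|c|.$$

Together with (3.8), this shows that no trap row satisfies (3.2). The selected row is thus a guard row. It multiplies $h$ by $1-\omega+O(\tau)$ and $c$ by $1+O(\varepsilon^8)$. Since $|1-\omega|\le1-\delta$, condition (3.7) persists. □

For arbitrary parameters, call a time $T$ *tame* if

$$\sum_{t=t'}^{T-1}\lambda_t\le K^2\|e_{t'}\|\quad\text{for all }0\le t'\le T. \tag{3.9}$$

**Lemma 3.4.** *Consider a run with parameters in $[0,2]$. If $T$ is tame and none of $\beta_0,\ldots,\beta_T$ satisfies $\Phi$, then $h_T\ge1/2$ or $|s_T|\ge\sigma\varepsilon^3/2$.*

*Proof.* The total length of the steps before $T$ is at most $K^3$. Hence, up to time $T$,

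$$|s|\le\sigma K^3,\qquad \sigma|s|\le\varepsilon^{27},\qquad M\le\|e\|\le\sqrt K.$$

We may assume that there is a first time $t_1\le T$ with $h_{t_1}<1-\varepsilon^3$. Let $t_2$ be the first time up to $T$ with $M\le7\theta$, or $T$ if there is none. Before $t_1$ we have $M\ge r(W)\ge1/2$, so $t_1\le t_2$.

*Step 1: $s$ does not increase before $t_2$.* If $t<t_2$ and $|c|\le2$, then $|\psi|<M/3$, so the row $\psi$ is not selected. Induction and Lemma 3.2(c) give

$$c=1+O(\varepsilon^8K^3)=1+O(\varepsilon^5)\quad\text{for }t\le t_2.$$

At these times every trap residual is $h+O(\varepsilon^{1/2}B)$, while $r(G_0)=h-B+O(\varepsilon B)$. If a trap row with negative residual were selected, (3.2) would give

$$-2r_t\ge-r(G_0)-r(W)-\nu M.$$

This says that $B\le O(\varepsilon^{1/2}B)$, which is false. So trap steps before $t_2$ cannot increase $s$.

*Step 2: opposite literals exclude each other before $t_1$.* We prove that

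$$\min\{z_\ell,z_{\bar\ell}\}\le16\varepsilon^3\quad\text{for all }\ell\text{ and all }t<t_1. \tag{3.10}$$

For $t<t_1$, Lemma 3.2(a) gives $|r_t|\ge1-2\varepsilon^3$, so $\omega_t\le2\lambda_t$. Let $u$ be the leading form of a logic row, obtained by deleting its $Q_j$ term if it has one. Define the *ideal step* of this row to be $q\mapsto q-\omega_tu(q)u$, with $c$ fixed. For other rows, the ideal step fixes $(q,c)$. The actual change of $(q,c)$ differs from the ideal change by $O(\varepsilon^8\lambda_t)$. These deviations have sum $O(\varepsilon^5)$.

Ideal steps do not increase $|u_0|$, $|u_1|$, $|u_2|$ or $\|(v_j,v_j')\|$. All these quantities therefore stay below $3/2$.

Consider the functions

$$F_\ell=|u_\ell|+\gamma z_{\bar\ell}.$$

They equal $1$ initially and are $O(1)$-Lipschitz in $(q,c)$. Suppose that all $F_\ell\le1+\varepsilon^3$ at the current time, and that the row of $\ell$ is selected. Then $|u_\ell|\ge1-3\varepsilon^3$, so

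$$z_{\bar\ell}\le4\varepsilon^3/\gamma<15\varepsilon^3. \tag{3.11}$$

The ideal step fixes $z_{\bar\ell}$ and multiplies $u_\ell$ by $1-\omega_t$, so it does not increase $F_\ell$. By (3.1),

$$u_{\bar\ell}=(1-\gamma)c+\gamma u_\ell-(1-\gamma^2)z_{\bar\ell}\ge0.72-0.42-O(\varepsilon^3)>0$$

both before and after the ideal step. Hence $F_{\bar\ell}=u_{\bar\ell}+\gamma z_\ell=c-z_{\bar\ell}$ is unchanged. The functions belonging to other variables are unchanged too.

Only the deviations can thus increase the $F_\ell$. By induction, $F_\ell\le1+O(\varepsilon^5)\le1+\varepsilon^3$ for all $t<t_1$. The minimum in (3.10) is zero initially. By (3.11), it is below $15\varepsilon^3$ after each ideal step on $\ell$ or $\bar\ell$. Otherwise it changes only through the deviations. This proves (3.10).

*Step 3: no guard row is selected before $t_1$.* Suppose that $t<t_1$ is the first time one is selected. Then $f=0$. Step 1 shows that $h$ has not increased, so $h=1+O(\varepsilon^3)$. Thus (3.3) applies.

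Since $|r_t|\ge r(W)-\nu M$, the selected row is one of $G_\pm$, and $d\ge\delta/2-O(\varepsilon)$. Since $d=O(1)$, (3.2) also gives

$$M-r(W)\le2\big(r_t-r(W)\big)+\nu M=O(\varepsilon^2B).$$

Applying $r(W_C)\le M$ in (3.3), we find that every clause satisfies

$$\sum_{\ell\in C}z_\ell\ge\delta/8-O(\varepsilon).$$

So every clause contains a literal with $z_\ell\ge\delta/25$. By (3.10), this literal has $z_\ell>z_{\bar\ell}$. For $\ell=(j,\pm)$, (3.1) gives

$$(1-\gamma)(z_\ell-z_{\bar\ell})=\mp\tfrac65v_j'=\pm\tfrac65\beta_t^{(j)}.$$

Hence $\beta_t$ satisfies $\Phi$, contrary to the hypothesis.

*Step 4: the error in $s$ survives.* By Step 3, only trap rows change $h$ before $t_1$. With Step 1, this gives

$$s_{t_2}\le s_{t_1}=\sigma(h_{t_1}-h_0)\le-\sigma\varepsilon^3.$$

If $t_2=T$, we are done. Otherwise Lemma 3.2(b) gives $\|e_{t_2}\|\le14\sqrt n\,\theta+\sigma K^3\le K\theta$. By (3.9), the remaining steps have total length at most $K^3\theta=\varepsilon^4$. They change $s$ by at most $\sigma\varepsilon^4$, and the lemma follows. □

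*Proof of Theorem* 3.1. The dimensions, the bound on $\|\beta_*\|$ and the construction time are clear from Section 3.1. Lemma 3.2(b) gives

$$\|e\|\le(2\sqrt n+4/\sigma)M\le3D\|\bar Xe\|\quad\text{for all }e.$$

So $X$ has full column rank and $\kappa\le3\sqrt m\,D\le KD$.

(i) On the interval (3.5), Lemma 3.3 gives $s_t=0$ for all $t$. Thus $r_t^2\ge\|e_t\|^2/(36n)$. Apply (2.1) with $\omega(2-\omega)\ge\delta$.

(ii) The error norm is nonincreasing and $\lambda_t\le2\|e_t\|$, so every $t\le K$ is tame. Apply Lemma 3.4 with $\sigma\ge2/D$.

(iii) Let $T$ be the first time with $\|w\|\le|s|/2$, possibly $T=\infty$. For $t<T$ we have $\|e_t\|^2\le5\|w_t\|^2\le180nr_t^2$. By (2.1),

$$2\|e_t\|\big(\|e_t\|-\|e_{t+1}\|\big)\ge\varepsilon\lambda_t|r_t|\ge\frac{\varepsilon\lambda_t\|e_t\|}{\sqrt{180n}}.$$

Thus $\lambda_t\le K^2(\|e_t\|-\|e_{t+1}\|)$, and every finite $t\le T$ is tame. Lemma 3.4 proves (iii) for these $t$.

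For later times, put $P=s^2-2\|w\|^2=3s^2-2\|e\|^2$. Since $\|w_T\|\le|s_T|/2$, either alternative in Lemma 3.4 gives

$$P_T\ge s_T^2/2\ge\tfrac12(K^3D)^{-2}.$$

By (2.1) and $|s_{t+1}-s_t|\le\sigma\lambda_t$,

$$P_{t+1}-P_t\ge\omega_t\big(2\varepsilon r_t^2-6\sigma|r_t||s_t|\big)\ge\omega_t\big(\varepsilon r_t^2-9K\sigma^2s_t^2\big).$$

Now $s_t^2\le P_t+72nr_t^2$ and $648nK\sigma^2\le\varepsilon$. Whenever $P_t\ge0$, it follows that

$$P_{t+1}\ge(1-18K\sigma^2)P_t\ge(1-K^2/D^2)P_t.$$

Since $\|e_t\|^2\ge P_t$, induction from $T$ completes the proof. □

## 4. Lower bounds for parameter selection

In this section we use the system of Theorem 3.1 with the tolerance $\eta=(K^4D)^{-1}$. If $\Phi$ is satisfiable, part (i) gives

$$\mathrm{IT}_J=O(N\log D). \tag{4.1}$$

Put $L=K$ for runs with parameters in $[0,2]$, and $L=\lfloor D^2/K^2\rfloor$ for runs with parameters in $[0,2-1/K]$. Since $(1-x)^{1/x}\ge1/4$ for $0<x\le1/2$, parts (ii) and (iii) show that

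$$t\le L\ \text{ and }\ \|e_t\|\le K\eta/3\quad\Longrightarrow\quad\text{one of }\beta_0,\ldots,\beta_t\text{ satisfies }\Phi. \tag{4.2}$$

### 4.1. The GRK($\omega$) method

**Theorem 4.1.** *There is a constant $C'_J$ for which it is NP-hard to distinguish the following two kinds of instances with $m$ equations:*

(a) $\mathrm{IT}_J\le C'_Jm^2$;

(b) *every run with parameters in $[0,2]$ has $\mathrm{IT}>2^m$.*

*Proof.* We reduce from 3-SAT, which is NP-complete [6]. Take $K=C_J2^m$ and $D=K^{16}$, where $m=2N+p+9$. The construction takes polynomial time. A satisfiable formula gives (a) by (4.1), and an unsatisfiable one gives (b) by (4.2). □

**Theorem 4.2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let Method 2.1 use a polynomial-time criterion.*

(a) *For every $A\ge1$, there are infinitely many instances on which*

$$\Pr\big(\mathrm{IT}>(|\mathcal I|\cdot\mathrm{IT}_J)^A\big)>\tfrac12.$$

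(b) *If the criterion takes values in $[0,\bar\omega]$ for a fixed $\bar\omega<2$, then for every $\rho\in(0,2)$ there are infinitely many instances on which*

$$\Pr\big(\mathrm{IT}>\kappa^{2-\rho}\,\mathrm{IT}_J\big)>\tfrac12.$$

*The instances can be chosen with $\mathrm{IT}_J=O(m\log m)$, and with $\kappa$ and $1/\eta$ bounded by a polynomial in $m$ whose degree depends on $A$ or $\rho$.*

*Proof.* We choose $K$ and $D$ polynomial in $N+p$ so that, for all large satisfiable formulas, the stated threshold is at most $L$.

For (a), take $K=C_J(N+p)^a$ and $D=K^{16}$. By (4.1), the product $|\mathcal I|\cdot\mathrm{IT}_J$ is bounded by a fixed polynomial in $N+p+\log D$. A sufficiently large integer $a$ therefore gives $(|\mathcal I|\cdot\mathrm{IT}_J)^A\le K$ for all large $N+p$.

For (b), take $K=C_J(N+p)$ and $D=K^a$, with an integer $a\ge\max\{16,6/\rho\}$. For large $N+p$ we have $\bar\omega\le2-1/K$ and $\mathrm{IT}_J\le K^2$. Hence

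$$\kappa^{2-\rho}\,\mathrm{IT}_J\le K^4D^{2-\rho}\le D^2/K^2=L.$$

Suppose that the asserted inequality holds for only finitely many of the instances built from satisfiable formulas. Given $\Phi$, build the instance and simulate $L$ steps with the criterion. Accept if some iterate satisfies $\Phi$. An unsatisfiable formula is never accepted. By (4.2), every large satisfiable formula is accepted with probability at least $1/2$.

The simulation takes polynomial time. Indeed, $L$ is polynomial, the iterates are bounded, and each step multiplies their common denominator by an integer of polynomial length. Each row can be sampled from random bits with total variation error at most $1/(10L)$, which leaves acceptance probability at least $2/5$. Small formulas are decided directly. Thus 3-SAT lies in RP, a contradiction. □

By Proposition 2.2, the exponent $2$ in (b) cannot be increased. Both theorems also hold for Motzkin's rule, because it produces runs. That rule is invariant under row scaling, so the factor $K/\nu$ in $W$ can then be dropped. All rows then have length between $1$ and $\sqrt2$, and the matrices in Theorem 4.2 are themselves polynomially conditioned.

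### 4.2. The GRK($\omega$)-GRK($\alpha$) method

The interlaced method [8, Method 3.3] starts from $x_0=0$ and $b_0=0$. It obtains $x_{t+1}$ by one GRK step on $Ux=y$ with parameter $\omega_t$. It then obtains $b_{t+1}$ by one GRK step on $Vb=x_{t+1}$ with parameter $\alpha_t$. We let a criterion choose both $\omega_t\in[0,2]$ and $\alpha_t\in[1,3/2)$, the latter being the range used in [8].

Let $b_*$ be the least-norm solution of (1.2). Since the error of $b_t$ need not be monotone, we now define $\mathrm{IT}$ as the first $t\ge1$ for which both $b_{t-1}$ and $b_t$ lie within $\eta$ of $b_*$. Define $\mathrm{IT}_J$ as before, using constant $\omega\in J$ and any one fixed $\alpha\in[1,3/2)$.

**Theorem 4.3.** *With these definitions and $\kappa=\kappa(U)$, Theorem 4.2 holds for the interlaced method on consistent instances $(U,V,y,\eta)$. One may take $U$ of full column rank and $V=[\,I\ \ 0\,]$.*

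*Proof.* Let $Ux=y$ be the system of Theorem 3.1, with solution $x_*$. Let $V=[\,I_n\ \ 0\,]$ have $n+1$ columns, so that $b_*=(x_*,0)$. The sequence $x_t$ is a run for $U$. The selected entry of $x_{t+1}-Vb_t$ has modulus at least $\|x_{t+1}-Vb_t\|/\sqrt n$.

Put $R_t=\|x_t-Vb_t\|$. Since $\alpha_t(2-\alpha_t)\ge3/4$,

$$R_0=0,\qquad R_{t+1}\le\left(1-\frac{3}{4n}\right)^{1/2}\big(R_t+2\|x_t-x_*\|\big).$$

Take $\omega$ as in Theorem 3.1(i), and let $\varrho=(1-\delta/(36n))^{1/2}$. Induction gives $R_t\le2t\varrho^t\|x_*\|$. The last coordinate of $b_t$ stays zero, so $\|b_t-b_*\|\le(2t+1)\varrho^t\sqrt K$. Thus (4.1) still holds.

Conversely, suppose that $b_{t-1}$ and $b_t$ lie within $\eta$ of $b_*$. Since $\alpha_{t-1}\ge1$, the selected entry of $x_t-Vb_{t-1}$ has modulus at most $2\eta$. Hence

$$\|x_t-x_*\|\le(2\sqrt n+1)\eta\le K\eta/3.$$

If $t\le L$, then (4.2) shows that one of $x_0,\ldots,x_t$ satisfies $\Phi$. The proof of Theorem 4.2 now applies unchanged. □

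*Remark* 4.4. Apply the relaxed greedy randomized Gauss–Seidel iteration [8, Method 3.2] to $\min_x\|\beta_*-X^Tx\|$, starting from zero. The vectors $\beta_t=X^Tx_t$ then follow Method 2.1 exactly. Theorems 4.1 and 4.2 therefore also hold for that iteration, with the error measured by the residual norm. The matrix $X^T$ does not have full column rank, so this statement lies outside the rank hypothesis of [8].

## 5. Conclusion

We constructed linear systems on which a suitable constant parameter makes GRK converge rapidly, although no parameter sequence can do so without exhibiting a satisfying assignment of a given formula. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient criterion can therefore match the best constant parameter on all instances. Among criteria bounded away from $2$, the unrelaxed method already has the best possible exponent of $\kappa$ in this comparison.

These are worst-case results in exact arithmetic. They leave room for good criteria on restricted classes, such as the Gaussian factors tested in [8]. We have not determined the sharp exponent for criteria whose values approach $2$, nor treated the Gauss–Seidel iteration under a full column rank assumption.
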